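# Euler's Constant and the False Alarms of CuSum Tests with Observation Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—In quickest change detection with observation scheduling, a sensor uses past data to decide which of finitely many sequences to read next. We determine how much this adaptivity can shorten the average run length to false alarm (ARLFA) of a CuSum test. For one sensor with alarm threshold $a$ and Kullback–Leibler divergences at most $I$, every schedule has ARLFA at least $J(a)/I$. Here $J$ is explicit, $J(a)\sim e^{a-\gamma}$, and $\gamma$ is Euler's constant. The constant $J(a)$ is best possible for every $a$, and is approached with many weakly informative sequences.**

**For $M$ independent sensors whose statistics are summed, Ren, Johansson and Shi state that Mei's asymptotic ARLFA bound remains valid under their scheduling policy. We show that it can fail by a factor exponential in $M$, already with two Bernoulli sequences per sensor. Over all finite families of sequences and all policies that read the most informative sequence above a fixed level, with or without feedback, the supremum of the base of this exponential is exactly $e^\gamma$. If the distributions and the switching level may depend on $a$, the worst-case ARLFA for fixed $M$ is only of order $e^{a/M}$.**

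Keywords: quickest change detection, observation scheduling, CuSum, false alarm, sharp inequality, multi-channel.

## I. Introduction

*Motivations:* A detector with a cheap and an expensive sensor can save resources by using the expensive one only when a change looks likely. The OS-CuSum algorithm of Ren, Johansson and Shi [1] does so by comparing a CuSum statistic [2] with a switching level. Its multi-channel version, MOS-CuSum, raises an alarm when the sum of $M$ such statistics reaches a threshold $a$.

Choosing $a$ requires a false alarm guarantee. Without scheduling, each local statistic is stochastically dominated before the change by a unit exponential variable. Mei [3] deduced that the ARLFA of the sum is asymptotically at least

$$B_M(a)=\frac{e^a}{1+a+\cdots+a^{M-1}/(M-1)!}. \tag{1}$$

The same bound is asserted for MOS-CuSum in [1, Theorem 3, eq. (14)], for all switching levels and crossing probabilities. A scheduler, however, can read one sequence that lifts the statistic quickly and then another that keeps it high. We ask what guarantee is possible in the presence of this effect.

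*Contributions:* For one sensor, we find the best lower bound on the product of the ARLFA and the largest Kullback–Leibler (K–L) divergence. The bound is sharp at every threshold, over all finite families of sequences and all schedules (Theorem 1).

For $M\ge2$ sensors, we consider policies that read the most informative sequence above a fixed level. For identical sensors and $a\to\infty$, they can fall short of (1) by at most $e^{\gamma M}$ times a polynomial in $M$, even with feedback (Theorem 2). MOS-CuSum with sufficiently many sequences approaches the base $e^\gamma\approx1.781$. With two sequences it can approach the base $e/(e-1)\approx1.582$ (Theorem 3). So eq. (14) of [1] is false as stated, and Section V gives an explicit counterexample for every $M\ge5$. When the expensive log-likelihood ratios are non-arithmetic, we also give two conditions that restore it.

Finally, for fixed $M$, the smallest threshold that guarantees ARLFA $\zeta$ for all distributions and tunings is $M\ln\zeta+O(1)$ (Theorem 4). Without scheduling, $(1+o(1))\ln\zeta$ suffices.

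*Other Related Works:* Lorden's bound $e^a$ on the ARLFA [4] has been extended to CuSum procedures with skipped observations [5], cost-constrained experiments [6] and controlled sensing [7], [8]. That bound does not reflect the size of the divergences. For one non-arithmetic sequence of divergence $I$, the ARLFA is asymptotic to $e^a/(Iv^2)$ with $v\le1$ [9].

The closest result to Theorem 1 is due to Moustakides [10]. For Itô processes, the expected divergence accumulated before a false alarm equals $e^a-a-1$. Theorem 1 shows that jumps combined with adaptivity lower the leading constant from $1$ to $e^{-\gamma}$, and no further.

Exponential moment bounds for sums of independent local statistics appear in [11]. Our proofs use Burkholder's method of special functions [12] and standard ladder and regeneration arguments [13], [14].

*Paper Organization:* Section II sets up the model. Sections III and IV treat one sensor and several sensors, respectively. Section V contains the counterexample, and Section VI concludes. The longer proofs are in the appendices.

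*Notations:* We write $x^+=\max(x,0)$, $\mathbf I(g\|f)=\int g\ln(g/f)$ and $\gamma=0.5772\ldots$. For $x\in\mathbb R_+^M$, $|x|$ is the sum of the coordinates. Constants $C$ may depend on the model and may change between lines.

## II. Problem Setup

Each of $M$ sensors has a finite family of observation sequences. Sequence $u$ is i.i.d. with density $f_u$ under $\mathbb P_\infty$ (no change). It is i.i.d. with density $g_u$ under $\mathbb P_1$ (a change at time 1 at every sensor). All sequences are independent.

**Assumption 1.** *For every $u$, both $\mathbf I(g_u\|f_u)$ and $\mathbf I(f_u\|g_u)$ lie in $(0,\infty)$.*

Let $Y_m$ be a sequence of sensor $m$ with the largest $\mathbf I(g_u\|f_u)$, and call this value $I_m$. We drop the index $m$ when discussing one sensor.

Let $\mathcal F_k$ contain all samples read and all independent coins tossed up to time $k$. At time $k$, sensor $m$ reads one sequence, chosen $\mathcal F_{k-1}$-measurably, and obtains the log-likelihood ratio $\ell_{m,k}$. *Scheduled CuSum statistics* are adapted processes, defined for all $k$, such that

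$$s_{m,0}=0,\qquad 0\le s_{m,k}\le(s_{m,k-1}+\ell_{m,k})^+ . \tag{2}$$

The alarm time is $T_a=\inf\{k:\sum_m s_{m,k}\ge a\}$, where $a>0$.

A policy is *of threshold type* if there are levels $b_m<\infty$ such that sensor $m$ reads $Y_m$ whenever $s_{m,k-1}\ge b_m$. Below $b_m$, its choice may depend on the history of the whole network.

The *MOS-CuSum algorithm* of [1] is the following special case.

- Below $b_m$, the sequence is chosen as a Borel function of $s_{m,k-1}$.
- The upper bound in (2) holds with equality, except when it would carry the statistic from $[0,b_m)$ into $[b_m,\infty)$.
- In that case, the statistic is set to $b_m$ with probability $p_m\in(0,1]$, and to $0$ otherwise.

The main setting of [1] has two sequences per sensor, with $X_m$ read below $b_m$. Larger families are allowed in [1, Remark 6]. Taking all $b_m=0$ gives Mei's procedure.

With the distributions and the policy fixed, define the *inflation factor*

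$$K=\limsup_{a\to\infty}\frac{B_M(a)}{\mathbb E_\infty[T_a]}.$$

Under its weakest reading, eq. (14) of [1] says that $K\le1$. Since $B_M(a+c)/B_M(a)\to e^c$, the threshold must be shifted by $\ln K$ to recover (1) asymptotically.

**Problem 1.** *How small can $\mathbb E_\infty[T_a]$ be, and how large can $K$ be, under observation scheduling?*

## III. Main Results

In this section $M=1$.

### A. A Special Function

For $s\ge0$, define $q(s)\ge0$ and $J(s)$ by

$$\int_0^{q(s)}\frac{1-e^{-t}}{t}\,\mathrm dt=s,\qquad J(s)=q(s)-1+e^{-q(s)}.$$

Set $q=J=0$ on $(-\infty,0)$. For $s\ge0$ and $y\in\mathbb R$, let

$$D_s(y)=J(s)+q(s)(e^y-1)+(ye^y-e^y+1)-J(s+y). \tag{3}$$

The following lemma is proved in Appendix A.

**Lemma 1.**

*(i) On $\mathbb R$, we have $J'=q\ge J\ge0$ and $e^{s-\gamma}-1\le J(s)\le e^{s-\gamma}$. Also $q(s)\ge s$.*

*(ii) We have $D_s\ge0$, $D_s(-q(s))=0$, and $D_s(h)\le h^2e^h/2$ for $h\ge0$.*

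### B. The Sharp Bound

**Theorem 1.** *Every scheduled CuSum statistic satisfies $\mathbb E_\infty[J(s_n)]\le nI$ for all $n$, and*

$$\mathbb E_\infty[T_a]\ge\frac{J(a)}{I}\ge\frac{e^{a-\gamma}-1}{I}\qquad\text{for all }a>0. \tag{4}$$

*Conversely, let $a,\varepsilon>0$. For every sufficiently small $I>0$, there are a finite family of sequences, each of divergence $I$, and a schedule depending only on the current statistic, such that the recursion $s_k=(s_{k-1}+\ell_k)^+$ has $\mathbb E_\infty[T_a]\le(J(a)+\varepsilon)/I$.*

*Proof:* For every sequence, $\mathbb E_\infty[e^\ell]=1$ and $\mathbb E_\infty[\ell e^\ell]\le I$. Taking expectations in $D_s(\ell)\ge0$ gives

$$\mathbb E_\infty[J(s+\ell)]\le J(s)+I,\qquad s\ge0. \tag{5}$$

The function $J$ is nondecreasing and $J(x^+)=J(x)$. Hence $J(s_k)-kI$ is a supermartingale, which proves the first claim.

Optional stopping gives $J(a)\mathbb P_\infty\{T_a\le n\}\le I\,\mathbb E_\infty[T_a]$. If $\mathbb E_\infty[T_a]<\infty$, letting $n\to\infty$ proves (4). Otherwise (4) is trivial. The converse is Lemma 2(i) in Appendix A, with $b=a$. ∎

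**Remark 1.** *The equality case $y=-q(s)$ identifies the worst schedule. At level $s$, it reads a sequence whose log-likelihood ratio usually creeps upward and occasionally drops by $q(s)$.*

## IV. Multi-channel Observation Scheduling

### A. Large Thresholds

We first bound the inflation for all policies of threshold type. Because feedback is allowed, the local statistics need not be independent.

**Theorem 2.** *For $M\ge2$ and every policy of threshold type,*

$$K\le 2e\sqrt M\,(I_1+\cdots+I_M)\,e^{\gamma M}.$$

*Proof:* See Appendix B. ∎

To show that the base $e^\gamma$ cannot be improved, we evaluate $K$ for MOS-CuSum under a further assumption.

**Assumption 2.** *The log-likelihood ratio of each $Y_m$ is non-arithmetic. That is, it is not concentrated on the integer multiples of any one number.*

Consider one sensor. Let $S_n$ be the log-likelihood ratio of $n$ samples of $Y$, and put

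$$\phi=\inf\{n\ge1:S_n<0\},\qquad \tau=\inf\{n\ge1:S_n\ge0\}.$$

A *cycle* begins at each successful crossing of $b$. If $b=0$, cycles begin at time $0$ and whenever $s_{k-1}+\ell_k<0$. Each cycle consists of an excursion $b+S_n$, $0\le n<\phi$, followed by a wait below $b$, which is empty if $b=0$.

The cycles are i.i.d. Their mean length $\mu$ under $\mathbb P_\infty$ is finite, for two reasons. First, $S_n$ has negative drift. Second, from any point below $b$, a successful crossing occurs within a fixed number of steps with probability bounded away from zero.

Let $L_n$ be the joint likelihood ratio of the first $n$ samples of $Y_1,\dots,Y_M$. Define

$$\rho=\frac{e^b}{\mu\,\mathbb E_1[S_\tau]},\qquad \delta=\mathbb E_\infty\Big[\big(1-\sup_{n\ge1}L_n\big)^+\Big], \tag{6}$$

and write $\rho_m$ for the value of $\rho$ at sensor $m$.

**Proposition 1.** *Under Assumption 2, the MOS-CuSum algorithm satisfies*

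$$K=\lim_{a\to\infty}\frac{B_M(a)}{\mathbb E_\infty[T_a]}=\delta\prod_{m=1}^M\rho_m.$$

*Moreover, $0<\delta<1$, and $\delta$ does not decrease when sensors are added.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *Consider MOS-CuSum sensors that satisfy Assumption 2.*

*(i) The supremum of $\rho$ over all finite families of sequences and all tunings is $e^\gamma$.*

*(ii) Over two-sequence sensors with $\mathbf I(g_X\|f_X)<\mathbf I(g_Y\|f_Y)$, the supremum is at least $e/(e-1)$.*

*(iii) Suppose every sequence $u$ is a garbling of $Y$, meaning that one Markov kernel maps $f_Y$ to $f_u$ and $g_Y$ to $g_u$. Then $\rho\le1$.*

*The lower bounds in (i) and (ii) use finite alphabets and $p=1$.*

*Proof:* See Appendix D. ∎

**Corollary 1.** *Let $K_M$ be the inflation factor of $M$ sensors that have the same finite family of distributions. For all policies of threshold type, $\limsup_{M\to\infty}K_M^{1/M}\le e^\gamma$. For every $c<e^\gamma$, some family and some MOS-CuSum tuning give $\lim_{M\to\infty}K_M^{1/M}>c$.*

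*Proof:* The first claim follows from Theorem 2. For identically tuned sensors satisfying Assumption 2, Proposition 1 gives $K_M^{1/M}\to\rho$. The second claim then follows from Theorem 3(i). ∎

**Remark 2.** *The proof of eq. (14) in [1] rests on its Lemma 7, which asserts that $\mathbb P_\infty\{s_{m,k}\ge x\}\le e^{-x}$. The argument fixes the realized schedule and reverses time. The schedule depends on the observations, so fixing it changes their law. Section V shows that the lemma itself fails.*

**Remark 3.** *Under Assumption 2, the bound (1) holds for MOS-CuSum and all large $a$ whenever every $\rho_m\le1$. By Theorem 3(iii), this covers the Gaussian examples of [1].*

*It also holds for small crossing probabilities. If $b>0$, then $\mu\ge1/p$ and $\mathbb E_1[S_\tau]=I\,\mathbb E_1[\tau]\ge I$, so $p\le Ie^{-b}$ implies $\rho\le1$. Corollary 1 of [1] allows $p$ to be chosen small for the given model. Its false alarm assertion therefore survives in the non-arithmetic case.*

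### B. Fixed Thresholds

Without scheduling, exponential domination gives $\mathbb P_\infty\{T_a\le n\}\le n/B_M(a)$. Hence $\mathbb E_\infty[T_a]\ge B_M(a)/2$ for all $a$ and all distributions. Under scheduling, a guarantee of this uniform kind has a different exponent.

**Theorem 4.** *Fix $a>0$ and $M$, and let $H_M=\sum_{i=1}^M1/i$. For all distributions and all scheduled CuSum statistics,*

$$\mathbb E_\infty[T_a]\ge\frac{M}{M+1}e^{a/M}-1.$$

*For MOS-CuSum with $b_m=a/M$ and $p_m=1$, the infimum of $\mathbb E_\infty[T_a]$ over two-sequence models with $\mathbf I(g_X\|f_X)<\mathbf I(g_Y\|f_Y)$ is at most $H_Me^{a/M}+1$.*

*Proof:* Fix $n$. For $k\le n$, let $R_{m,k}=\sum_{i=0}^n\exp(\sum_{t=i+1}^k\ell_{m,t})$, where empty sums are zero. Then $R_{m,k}\ge e^{s_{m,k}}$. By conditional independence, $\prod_mR_{m,k}$ is a $\mathbb P_\infty$-martingale with mean $(n+1)^M$. Ville's inequality gives

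$$\mathbb P_\infty\{T_a\le n\}\le(n+1)^Me^{-a}.$$

Therefore $\mathbb E_\infty[T_a]\ge\int_0^\infty(1-t^Me^{-a})^+\mathrm dt-1$, which is the lower bound.

For the upper bound, put $b=a/M$ and let $\eta>0$ be small. Let $g_X$ and $f_X$ be Bernoulli with means $1-\eta$ and $(1-\eta)e^{-b}$. The outcome $X=1$ then has log-likelihood ratio $b$. Under both laws, let $Y$ be a blank symbol with probability $1-\eta$. Otherwise $Y$ is Gaussian, with a mean shift large enough to give $Y$ the larger divergence.

Let $N$ be the first time by which every $X_m$ has taken the value 1, whether read or not. It is a maximum of $M$ independent geometric variables, so $\mathbb E_\infty[N]\le1+H_Me^b/(1-\eta)$.

If all $Y_m$ are blank up to time $N$, then every statistic is at least $b$ at time $N$, whatever the initial state. This event has probability at least $1-M\eta\,\mathbb E_\infty[N]$. Repeating the attempt and applying Wald's identity gives

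$$\mathbb E_\infty[T_a]\le\frac{\mathbb E_\infty[N]}{1-M\eta\,\mathbb E_\infty[N]}.$$

Now let $\eta\to0$. ∎

**Remark 4.** *For fixed $M$, the smallest threshold that guarantees ARLFA $\zeta$ for every model and tuning is thus $M\ln\zeta+O(1)$. This affects the delay at first order.*

*Each $s_{m,k}$ is at most the cumulative log-likelihood ratio minus its overall minimum. By Ville's inequality, that minimum has $\mathbb P_1$-mean at least $-1$. Wald's identity then gives $\mathbb E_1[T_a]\ge(a-M)/\sum_mI_m$. With the universal threshold, the delay is therefore asymptotically at least $M$ times the optimal value $\ln\zeta/\sum_mI_m$.*

## V. Numerical Example

The numbers below are rigorous bounds and involve no simulation. Take $M$ identical sensors with $b=\ln2$, $p=1$ and

$$f_X=\mathrm{Bern}(0.2),\quad g_X=\mathrm{Bern}(0.4),\quad f_Y=\mathrm{Bern}(0.1),\quad g_Y=\mathrm{Bern}(10^{-5}).$$

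Then $\mathbf I(g_X\|f_X)=0.1046\ldots$ and $\mathbf I(g_Y\|f_Y)=0.1052\ldots$, so all hypotheses of [1, Theorem 3] hold. The log-likelihood ratio of $Y$ equals $\ln1.1111$ or $-\ln10^4$. Their ratio is irrational because $11111$ is coprime to $10$, so Assumption 2 holds.

From any point below $b$, the statistic crosses at the first outcome $X=1$. The mean wait is therefore 5. An excursion can end only at an outcome $Y=1$, so $\mathbb E_\infty[\phi]\ge10$. The statistic thus spends a long-run fraction of at least $2/3$ of the time in $[\ln2,\infty)$. Lemma 7 of [1] would allow only $1/2$.

By (12) in Appendix D, $\mathbb E_\infty[\phi]\le10/(1-10^{-4})$, so $\mu<15.002$. Also $S_\tau\le\ln1.1111<0.10536$. Then (6) gives $\rho>1.265$.

For $M=5$, with probability $1-0.9^5$ some $Y_m$ starts with a 1. In that case $L_1\le x:=1.6\cdot10^{-4}$. Ville's inequality gives

$$\mathbb E_\infty\big[\min(1,x\sup_{n\ge0}L_n)\big]\le x\big(1+\ln(1/x)\big)<0.0016.$$

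Hence $\delta>0.408$ for $M=5$, and so for all $M\ge5$. Proposition 1 yields

$$\lim_{a\to\infty}\frac{B_M(a)}{\mathbb E_\infty[T_a]}>0.408\cdot1.265^M,\qquad M\ge5.$$

This exceeds $1.32$ for $M=5$, $44$ for $M=20$, and $6\cdot10^9$ for $M=100$.

## VI. Conclusion and Future Works

Scheduling can make CuSum statistics raise false alarms more often than the fixed-sequence theory permits. For one sensor, the sharp bound in terms of the largest divergence is $J(a)/I$. For sums of statistics under policies of threshold type, the worst-case threshold correction is $\gamma$ per sensor, as $a\to\infty$ and then $M\to\infty$. A guarantee uniform over all models requires a threshold about $M$ times larger.

Two questions remain open. With exactly two sequences, we have only placed the supremum of $\rho$ in $[e/(e-1),e^\gamma]$. We also have not determined the largest inflation factor for a given finite $M$.

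## Appendix A: Proofs for Section III

*Proof of Lemma 1:* (i) For $s>0$, we have $q'=q/(1-e^{-q})\ge1$. Hence $q(s)\ge s$ and $J'=q\ge J\ge0$.

The classical expansion $\int_0^q(1-e^{-t})t^{-1}\mathrm dt=\ln q+\gamma+o(1)$ gives $e^{-s}J(s)\to e^{-\gamma}$. Since $J'-J=1-e^{-q}\in[0,1]$, the function $e^{-s}J(s)$ increases to this limit, and $e^{-s}(J(s)+1)$ decreases to it.

(ii) Let $A(y)=D_s(y)+J(s+y)$. Since $A'(y)=e^y(q(s)+y)$, the minimum of $A$ is

$$A(-q(s))=J(s)-q(s)+1-e^{-q(s)}=0.$$

For $y\le-s$ we have $D_s=A$. Thus $D_s\ge0$ there, and $D_s(-q(s))=0$.

For $y>-s$, write $D_s'(y)=e^yk(y)$ and $Q=q(s+y)$. Then

$$k(y)=q(s)+y-e^{-y}Q,\qquad k'(y)=1-e^{-y}\frac{Q}{e^Q-1}.$$

Both factors in the last product are positive and decreasing in $y$, so $k$ is convex. Also $k(0)=0$ and $D_s(0)=0$.

For $y\ge0$ we have $0\le k'\le1$, which gives $0\le D_s(y)\le y^2e^y/2$.

On $[-s,0]$, convexity shows that $\{k\le0\}$ is an interval ending at $0$. So $D_s$ first increases and then decreases there, with either phase possibly empty. It is nonnegative at both endpoints, and hence throughout. ∎

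A *$(b,t)$-gate of divergence $I$* is a finite family of sequences, each of divergence $I$, together with a rule that selects one of them as a function of $s\in[0,b)$. We require that, from every starting point, the CuSum recursion reaches $[b,\infty)$ in $\mathbb P_\infty$-mean time at most $t/I$.

**Lemma 2.** *Let $b,\varepsilon>0$. For every sufficiently small $I>0$, the following gates of divergence $I$ exist on finite alphabets:*

*(i) a $(b,J(b)+\varepsilon)$-gate;*

*(ii) a $(b,e^b-b-1+\varepsilon)$-gate consisting of one sequence.*

*Proof:* For $h,r>0$, let $Z(h,r)$ be the binary sequence whose log-likelihood ratio is $h$ or $-r$. Under $\mathbb P_\infty$, the value $-r$ has probability

$$d(h,r)=\frac{e^h-1}{e^h-e^{-r}}.$$

A sequence is *diluted* by keeping each sample with probability $w$ and otherwise replacing it with a blank. This multiplies its divergence by $w$ and makes the mean time per nonblank sample $1/w$.

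(i) Let $h=b/n$, and call $[ih,(i+1)h)$ cell $i$. Use $Z(h,h)$ in cell $0$ and $Z(h,q(ih))$ in cell $i$, for $1\le i<n$. Let $d_i$ and $\iota_i$ be the drop probabilities and divergences of these sequences. Dilute each of them to a common divergence $I\le\min_i\iota_i$.

Since $q(ih)\ge ih$, a nonblank sample moves the statistic from cell $i$ to either cell $i+1$ or cell $0$. Let $t_i/I$ be the mean time from cell $0$ to cell $i$. Then

$$t_0=0,\qquad(1-d_i)t_{i+1}=t_i+\iota_i.$$

In particular, $t_1=h(e^h-1)$. The mean time from cell $i$ to cell $n$ is $(t_n-t_i)/I\le t_n/I$.

For $i\ge1$, take expectations in (3) at $s=ih$. Since $D_s(-q(s))=0$ and $J(s-q(s))=0$,

$$(1-d_i)J((i+1)h)=J(ih)+\iota_i-(1-d_i)D_{ih}(h).$$

The differences $\Delta_i=t_i-J(ih)$ are nonnegative by (4), and they satisfy

$$\Delta_{i+1}=\frac{\Delta_i}{1-d_i}+D_{ih}(h).$$

Because $d(h,r)$ decreases in $r$, we have $1-d_i\ge(e^{ih}-1)/(e^{(i+1)h}-1)$. Lemma 1(ii) now gives

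$$\frac{\Delta_{i+1}}{e^{(i+1)h}-1}\le\frac{\Delta_i}{e^{ih}-1}+\frac{he^h}{2(i+1)}.$$

Summing, and using $\Delta_1\le t_1$, we get $\Delta_n\le(e^b-1)h(1+e^h\ln n)$. This tends to $0$ as $n\to\infty$.

(ii) Dilute $Z(h,h)$ to divergence $I$. By symmetry, $\mathbb E_\infty[\ell]=-I$. The function $v(s)=e^{s+h}-(s+h)-1$ is nonnegative and increasing on $[-h,\infty)$. Hence, for $s\ge0$,

$$\mathbb E_\infty[v((s+\ell)^+)]\ge\mathbb E_\infty[v(s+\ell)]=v(s)+I.$$

The statistic is below $b+h$ when it first reaches $[b,\infty)$. Optional stopping therefore bounds the mean time by $v(b+h)/I$. Taking $h$ small completes the proof. ∎

## Appendix B: Proof of Theorem 2

All expectations here are under $\mathbb P_\infty$. Fix $\varepsilon\in(0,1)$. For small $\eta>0$, put

$$G(s)=1+e^{-\eta s}J(s),\qquad\lambda_m=(1-\varepsilon)\eta I_m,\qquad c=\frac{1+\varepsilon}{(1-\varepsilon)\eta}.$$

By Lemma 1(i), $G$ is nondecreasing, and $G(s)\ge e^{(1-\eta)s-\gamma}$ for $s\ge0$.

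**Lemma 3.** *For all sufficiently small $\eta$, every $s\ge0$, and every sequence that sensor $m$ may read at level $s$,*

$$\mathbb E[G((s+\ell)^+)]\le(1-\lambda_m)G(s)+\lambda_mc. \tag{7}$$

*Proof:* Drop the index $m$, and note that $\lambda c=(1+\varepsilon)I$. First let $s\ge b$, so that $Y$ is read. Lemma 1(i) gives $0\le e^{x-\gamma}-J(x)\le\min(1,e^x)\le e^{x/2}$. For $\eta\le1/4$, it follows that

$$\mathbb E\big[J(s+\ell)(e^{-\eta\ell}-1)\big]\le e^{s-\gamma}\big(\mathbb E[e^{(1-\eta)\ell}]-1\big)+C\eta e^{s/2},$$

where $C=\mathbb E[|\ell|\max(e^{\ell/2},e^{\ell/4})]<\infty$.

Monotone convergence of difference quotients gives $\mathbb E[e^{(1-\eta)\ell}]=1-\eta I+o(\eta)$. Choose $s^*\ge b$ so that $Ce^{s/2}\le\varepsilon Ie^{s-\gamma}/2$ for $s\ge s^*$. For small $\eta$ and all $s\ge s^*$, the right side above is then at most $-\lambda e^{s-\gamma}\le-\lambda J(s)$. Combining this with (5),

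$$\mathbb E[G((s+\ell)^+)]\le1+e^{-\eta s}\big((1-\lambda)J(s)+I\big)\le(1-\lambda)G(s)+\lambda+I.$$

This implies (7) when $\eta\le\varepsilon$.

For $s\le s^*$ and any sequence, (5) bounds the left side of (7) by $1+J(s)+I$. As $\eta\to0$, $(1-\lambda)G(s)\to1+J(s)$ uniformly on $[0,s^*]$. So (7) holds there too. ∎

Write $G_{m,k}=G(s_{m,k})$. The new samples are conditionally independent. Hence, for every set $A$ of sensors,

$$\mathbb E\Big[\prod_{m\in A}G_{m,k+1}\,\Big|\,\mathcal F_k\Big]\le\prod_{m\in A}\big((1-\lambda_m)G_{m,k}+\lambda_mc\big). \tag{8}$$

Expanding the product and using induction on $k$ gives $\mathbb E[\prod_{m\in A}G_{m,k}]\le c^{\#A}$ for all $A$ and $k$.

Now let $A$ contain all sensors, and put $Q_k=\prod_mG_{m,k}$. One term in the expansion of (8) is $Q_k\prod_m(1-\lambda_m)\le Q_k$. The other terms are nonnegative, and their total expectation is at most

$$c^M\Big(1-\prod_m(1-\lambda_m)\Big)\le c^M\eta\bar I,\qquad\bar I=\sum_mI_m.$$

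Stopping at $T_a\wedge n$ therefore gives

$$e^{(1-\eta)a-\gamma M}\,\mathbb P\{T_a\le n\}\le\mathbb E[Q_{T_a\wedge n}]\le1+nc^M\eta\bar I.$$

Take $\eta=(M-1)/a$ with $a$ large. Then $\mathbb P\{T_a\le n\}\le\alpha+\beta n$, where $\alpha\to0$ as $a\to\infty$ and

$$\beta=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^M\bar I\,e^{\gamma M-a}\Big(\frac{ea}{M-1}\Big)^{M-1}.$$

Summing the tail probabilities gives $\mathbb E[T_a]\ge(1-\alpha)^2/(2\beta)$. Finally, use $B_M(a)\le(M-1)!\,e^a/a^{M-1}$ and $n!\le e\sqrt n\,(n/e)^n$. Let $a\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C: Proof of Proposition 1

We use the following duality identities for random walks [13, Ch. XII]. The measure $U=\sum_{n\ge0}\mathbb P_1\{\phi>n,\ S_n\in\cdot\}$ is the renewal measure of $S_\tau$ under $\mathbb P_1$, and

$$\mathbb E_1[\tau]=\frac1{\mathbb P_1\{\phi=\infty\}},\qquad\mathbb E_\infty[\phi]=\frac1{\mathbb P_\infty\{\tau=\infty\}}. \tag{9}$$

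By the Wiener–Hopf factorization, $S_\tau$ is non-arithmetic when $S_1$ is. Blackwell's renewal theorem then gives $U([x,x+h))\to h/\mathbb E_1[S_\tau]$ as $x\to\infty$, for each $h>0$.

### A. Recurrence and the Local Tails

Under $\mathbb P_\infty$, the vector $s_k=(s_{m,k})_m$ is a Markov chain with independent coordinates. Write $\mathbb P^x$ for its law started at $x$, and let $\sigma=\inf\{k\ge1:s_k=0\}$.

Let $\kappa<1$ be the largest value of $\mathbb E_\infty[e^{\ell/2}]$ over all sequences. By (2), $\mathbb E^x[e^{s_{m,1}/2}]\le\kappa e^{x_m/2}+1$. Iterating,

$$\mathbb E^x[e^{s_{m,n}/2}]\le\kappa^ne^{x_m/2}+(1-\kappa)^{-1}. \tag{10}$$

Put $V(x)=\sum_me^{x_m/2}$. Outside the bounded set $\{V\le2M/(1-\kappa)\}$, Jensen's inequality shows that $\ln V$ has drift at most $\ln((1+\kappa)/2)<0$. So this set is reached in mean time at most $C\ln V(x)$.

From that set, a fixed number of negative samples takes all coordinates to $0$ with probability bounded below. The mean of $\ln V$ after those steps is bounded. Repeating the attempt gives

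$$\mathbb E^x[\sigma]\le C(1+|x|). \tag{11}$$

The chain therefore has a unique invariant law, $\pi=\pi_1\otimes\cdots\otimes\pi_M$.

**Lemma 4.** *Let $\omega_m(\mathrm dx)=e^x\pi_m(\mathrm dx)$. For every $h>0$,*

$$\lim_{x\to\infty}\omega_m([x,x+h))=\rho_mh,\qquad\rho_m=\lim_{n\to\infty}\frac{\mathbb E_\infty[e^{s_{m,n}}]}{nI_m}.$$

*Proof:* Drop the index $m$. On $[b,\infty)$, the renewal reward theorem and a change of measure give

$$\pi(\mathrm dx)=\frac1\mu\sum_{n\ge0}\mathbb P_\infty\{\phi>n,\ b+S_n\in\mathrm dx\}=\frac{e^{b-x}}{\mu}\,U(\mathrm dx-b).$$

The first limit follows from Blackwell's theorem.

Let $u_k$ be the probability that a cycle begins at time $k$. The same change of measure gives

$$\mathbb E_\infty[e^{s_n};\,s_n\ge b]=e^b\sum_{k\le n}u_k\,\mathbb P_1\{\phi>n-k\}.$$

Since $u_k\le1$ and $\sum_{k\le n}u_k\sim n/\mu$, this is asymptotic to $ne^b\mathbb P_1\{\phi=\infty\}/\mu$. By (9) and Wald's identity, that quantity equals $nI\rho$. The event $s_n<b$ contributes at most $e^b$. ∎

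### B. The Mean Alarm Time

Regeneration at $0$ gives $\mathbb E^0[T_a]=\mathbb E^0[T_a\wedge\sigma]/\mathbb P^0\{T_a<\sigma\}$. The numerator tends to $\mathbb E^0[\sigma]$ as $a\to\infty$. Define

$$h_a(x)=\mathbb P^x\{|s_k|<a\text{ for }1\le k\le\sigma\}.$$

Decompose the event $\{T_a<\sigma\}$ according to the last $k<\sigma$ with $|s_k|\ge a$. The cycle formula $\pi(\cdot)=\mathbb E^0[\sum_{k<\sigma}\mathbf 1\{s_k\in\cdot\}]/\mathbb E^0[\sigma]$ then gives

$$\frac1{\mathbb E^0[T_a]}\sim\frac{\mathbb P^0\{T_a<\sigma\}}{\mathbb E^0[\sigma]}=\int_{|x|\ge a}h_a(x)\,\pi(\mathrm dx).$$

We treat the measure and the integrand in turn.

*The measure.* By Lemma 4, the masses $\omega_m([x,x+1))$ are bounded, and $\omega_m([0,x])\sim\rho_mx$. Rescaling shows that

$$(\omega_1*\cdots*\omega_{M-1})([0,x])\sim\frac{x^{M-1}}{(M-1)!}\prod_{m<M}\rho_m.$$

Now convolve with $\omega_M$ and evaluate on $[x,x+h)$. By the last display, the part where the $M$th coordinate is at most $\sqrt x$ is $o(x^{M-1})$. On the rest, Lemma 4 applies uniformly. Thus

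$$(\omega_1*\cdots*\omega_M)([x,x+h))\sim h\Lambda x^{M-1},\qquad\Lambda=\frac{\prod_m\rho_m}{(M-1)!}.$$

Consequently, the measures $e^aa^{1-M}\pi\{|x|-a\in\mathrm dy\}$ on $[0,\infty)$ converge weakly to $\Lambda e^{-y}\mathrm dy$. They are tight, since the mass of $[i,i+1)$ is at most $C(2+i)^{M-1}e^{-i}$ for $a\ge1$. The same argument applied to each coordinate shows that the part with $\min_mx_m<\sqrt a$ vanishes in the limit.

*The integrand.* Fix $R$. Consider $x$ with $|x|=a+y$, $0\le y\le R$ and $\min_mx_m\ge\sqrt a$. We claim that, uniformly in such $x$,

$$h_a(x)-\psi(y)\to0,\qquad\psi(y)=\mathbb P_\infty\Big\{\sup_{n\ge1}L_n<e^{-y}\Big\}.$$

Fix $N$. With probability tending to one, every coordinate stays above its switching level for $N$ steps. On that event, $|s_n|=a+y+\ln L_n$ for $n\le N$.

For later times, (10), independence and Markov's inequality give

$$\sum_{N<n\le a^2}\mathbb P^x\{|s_n|\ge a\}\le e^{R/2}\sum_{N<n\le a^2}\big(\kappa^n+Ce^{-\sqrt a/2}\big)^M\le Ce^{R/2}\big(\kappa^N+a^2e^{-\sqrt a/2}\big).$$

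By (11), $\mathbb P^x\{\sigma>a^2\}\to0$ uniformly. Also $\mathbb P_\infty\{\sup_{n>N}L_n\ge e^{-R}\}\le Ce^{R/2}\kappa^N$. Letting $a\to\infty$ and then $N\to\infty$ proves the claim.

The function $\psi$ is bounded and monotone, so weak convergence yields

$$\frac{e^aa^{1-M}}{\mathbb E^0[T_a]}\to\Lambda\int_0^\infty e^{-y}\psi(y)\,\mathrm dy=\Lambda\delta.$$

Since $B_M(a)\sim(M-1)!\,e^aa^{1-M}$, this is the stated limit.

### C. The Constant $\delta$

We have $\delta<1$ because $L_1>0$. We have $\delta>0$ by the second identity in (9), applied to the negative-drift walk $\ln L_n$.

Let $A_n=\mathbb E_\infty[\max_{0\le k\le n}L_k]$, with $L_0=1$. Factoring out $L_1$ shows that $\mathbb E_\infty[\max_{1\le k\le n}L_k]=A_{n-1}$. Hence

$$A_n-A_{n-1}=\mathbb E_\infty\Big[\big(1-\max_{1\le k\le n}L_k\big)^+\Big]\to\delta,$$

so $\delta=\lim A_n/n$. Adding a sensor multiplies $L_k$ by an independent process of mean one. By Jensen's inequality, this does not decrease $A_n$. ∎

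## Appendix D: Proof of Theorem 3

*Upper bound in (i).* Theorem 1 and Lemma 1 give $\mathbb E_\infty[e^{s_n}]\le e^\gamma(1+nI)$. Lemma 4 then gives $\rho\le e^\gamma$.

*Lower bounds in (i) and (ii).* Take $Y=Z(h,r)$ from Appendix A, with $r/h$ irrational, and write $d=d(h,r)$. Then $S_\tau\le h$.

If the first sample is a drop, Ville's inequality shows that the walk stays negative forever with $\mathbb P_\infty$-probability at least $1-e^{-r}$. By (9),

$$\mathbb E_\infty[\phi]\le\frac1{d(1-e^{-r})}. \tag{12}$$

Let $h\to0$ and $r\to\infty$. Then $d\sim h$, and the divergence of $Y$ is $I=(1-d)he^h-dre^{-r}\sim h$.

Fix $b$ and $t$ such that $(b,t)$-gates exist for all small divergences. Below $b$, use such a gate of divergence $(1-h)I<I$, and take $p=1$. Then $\mu\le(1+t+o(1))/h$, so (6) gives

$$\liminf\rho\ge\frac{e^b}{1+t}.$$

By Lemma 2(i), $t$ may be arbitrarily close to $J(b)$. Since $e^b/(1+J(b))\to e^\gamma$ as $b\to\infty$, this proves (i). Lemma 2(ii) with $b=1$ allows $t$ arbitrarily close to $e-2$, which proves (ii).

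*Proof of (iii).* For $w>0$, define

$$v_0(w)=\max(1,w),\qquad v_{n+1}(w)=\mathbb E_\infty\big[v_n\big(\max(1,w)\,e^{S_1}\big)\big].$$

Each $v_n$ is convex, nondecreasing, and constant on $(0,1]$. Under $\mathbb P_\infty$, the likelihood ratio of a garbling of $Y$ is a conditional expectation of the likelihood ratio of $Y$. Jensen's inequality therefore gives $\mathbb E_\infty[v_n(we^\ell)]\le v_{n+1}(w)$ for every $w\ge1$ and every sequence.

By (2), $v_{n-k}(e^{s_k})$ is a supermartingale for $0\le k\le n$. Hence $\mathbb E_\infty[e^{s_n}]\le v_n(1)$, and $v_n(1)$ is the same expectation for the tuning $b=0$. By Lemma 4, $\rho\le\rho^0$, where $\rho^0$ is the value for $b=0$.

For that tuning, the invariant law is the law of $\sup_{n\ge0}S_n$. Lemma 4 and Ville's inequality give

$$\rho^0=\lim_{x\to\infty}e^x\,\mathbb P_\infty\Big\{\sup_{n\ge0}S_n\ge x\Big\}\le1.\qquad∎$$
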